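# Sequential Shortest Path Interdiction of a Greedy Evader without Arc-Cost Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interdictor who does not know the arc costs of a network with $n$ nodes and $m$ arcs blocks up to $k$ arcs in each of $T$ periods. An evader then takes a shortest remaining path. The interdictor sees the total cost of this path and sights each of its arcs with probability $p_r>0$. Yang, Borrero, Prokopyev and Sauré (2021) proved that she can settle on an optimal decision within $m/(p_rp_v)$ expected periods if each sighted arc also discloses its cost with probability $p_v>0$. For $p_v=0$ their bound is $\binom mk+1$.

We show that cost disclosures are not needed. For costs in $[0,U]$ and arbitrary tie-breaking, some randomized policy settles on $\varepsilon$-optimal decisions within $O\big((m/p_r)\log n\,\log^2(2mTU/\varepsilon)\big)$ expected periods. For integer costs this gives exact optimality. The policy comes from a minimax argument and is not claimed to be efficiently computable. An explicit deterministic policy reaches exact optimality for real costs within $O(mn/p_r)$ expected periods.

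For $k=m/4$ and $m/p_r\le\min\{T,2^{m/8}\}$, we prove a lower bound of order $m/p_r$, even if $p_v=1$. Finally, if the evader may take non-shortest paths, $p_v=0$, and $p_r<1$ is fixed, then every policy can be made to lose in $2^{\Omega(m^{1/4})}$ periods of a long enough horizon.

*Key words:* network interdiction, shortest path, learning, imperfect feedback, time-stability

## 1. Introduction

**Background and Motivation.** In shortest path interdiction, an interdictor (she) removes a limited number of arcs so that the cheapest route left to an evader (he) is as expensive as possible; see Israeli and Wood (2002). In applications such as the interdiction of smuggling, the two sides meet repeatedly, and the interdictor must learn the costs from the evader's behavior.

Borrero et al. (2016) introduced a sequential model of this situation. They measure a policy by its *time-stability*, the period from which all its decisions are optimal for the true costs. When the evader's path and its arc costs are observed, they obtain a bound linear in the number of arcs. Borrero et al. (2019) extend the model to bilevel problems and show that a linear bound survives when only the complete response and its total cost are observed. Ketkov and Prokopyev (2020) study the interaction from the side of a strategic evader.

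**Limited Feedback.** The closest work to ours is Yang et al. (2021), where the path is no longer fully observed. If only its total cost is seen, their greedy, robust and non-repetitive policies have time-stability at most $\binom mk+1$. Their polynomial guarantee (their Proposition 3) needs two further kinds of information. Each arc of the path is sighted with probability $p_r$, and each sighted arc discloses its cost with probability $p_v$. The time-stability $\tau$ then satisfies

$$\mathbb E\,\tau\le \frac{m}{p_r\,p_v}.\tag{1}$$

The proof of (1) counts disclosed costs, so it gives nothing when $p_v=0$. This case is natural, because a sensor can record that the evader crossed an arc without recording what the crossing cost him. We know of no earlier bound for $p_v=0$ and $p_r<1$ that is polynomial in $m$, $k$ and $1/p_r$.

**Contribution.** Our main result, Theorem 2, replaces the factor $1/p_v$ in (1) by logarithms. For integer costs at most $U$, it gives a randomized policy with

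$$\mathbb E\,\tau=O\Big(\frac m{p_r}\,\log n\,\log^2(2mTU)\Big).$$

The bound holds for every network, every budget, every $p_v\ge0$ and every way of breaking ties among shortest paths. For real costs it holds for $\varepsilon$-optimality, with $U/\varepsilon$ in place of $U$. It improves on (1) whenever $1/p_v$ exceeds a constant times the logarithmic factors. Proposition 1 shows that the order $m/p_r$ cannot be improved in general, even when $p_v=1$.

Theorem 2 is an existence result, and it depends on $T$ and $U/\varepsilon$. Theorem 1 gives an explicit policy that is exact for real costs and whose bound involves neither quantity. Its expected time-stability is $O(mn/p_r)$. This drops to $O((m/p_r)\log n)$ if the evader always answers the same decision with the same path.

Both theorems assume that the evader takes shortest paths. Proposition 2 shows that this assumption cannot be dropped.

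Section 2 describes the model and the policies. Sections 3 and 4 give the bounds for a greedy evader, Section 5 treats a general evader, and Section 6 concludes. The proofs are in Appendix A.

## 2. Mathematical Model and Interdiction Policies

### 2.1. Problem Description

Let $G=(N,A)$ be a weakly connected directed network with $n\ge2$ nodes, $m$ arcs, source $1$ and destination $n$. The cost vector $c$ belongs to a box $\mathcal C^0\subseteq[0,U]^m$. The interdictor knows $G$ and $\mathcal C^0$, but not $c$.

A *decision* is a set $I\subseteq A$ with $|I|\le k$. We write $G(I)=(N,A\setminus I)$ and assume that $G(I)$ always contains a $1$–$n$ path. Table 1 lists the main notation. Logarithms are natural.

**Table 1.** Main notation

| Symbol | Meaning |
|---|---|
| $c(P)$ | total cost of path $P$ |
| $z_{\hat c}(I)$ | cost of a shortest $1$–$n$ path in $G(I)$ under costs $\hat c$ |
| $z(I)$, $z^*$ | $z_c(I)$, and its maximum over all decisions |
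| $H_n$ | $1+\frac12+\dots+\frac1n$ |
| $\lvert x\rvert$ | Euclidean norm of a vector $x$ |

In period $t=1,\dots,T$, the interdictor makes a decision $I^t$. The evader then takes a $1$–$n$ path $P^t$ in $G(I^t)$ at cost $z^t=c(P^t)$.

Except in Section 5, the evader is *greedy*, meaning that $P^t$ is a shortest path. His choice among shortest paths may be randomized and may depend on $c$, on $I^t$ and on the whole past. We call a greedy evader *consistent* if, for given $c$, the path $P^t$ is a function of $I^t$. This is automatic when shortest paths are unique.

For $\varepsilon\ge0$, define

$$\tau_\varepsilon:=\min\{t\in\{1,\dots,T+1\}:\ z(I^s)\ge z^*-\varepsilon\ \text{ for all } t\le s\le T\}.$$

The time-stability is $\tau:=\tau_0$, and the regret is $\sum_t(z^*-z^t)$.

### 2.2. Feedback

**Definition 1** (Yang et al. 2021). Under *response-imperfect feedback*, the interdictor observes $z^t$ and sights each arc of $P^t$ with probability $p_r$, independently across arcs and periods. Under *value-imperfect feedback*, each sighted arc also discloses its cost, independently with probability $p_v$.

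We assume that $p_r\in(0,1]$ is known. Our policies ignore disclosed costs, so the upper bounds hold for every $p_v$.

### 2.3. Greedy, Robust and Persistent Policies

We select decisions by the greedy and robust criterion of Borrero et al. (2019) and Yang et al. (2021). Unlike the non-repetitive policies of the latter paper, ours repeat a possibly suboptimal decision until they can name a path that explains its cost.

**Definition 2.** A *greedy, robust and persistent* (GRP) policy is specified by tolerances $\varepsilon,\kappa\ge0$, a limit $K$, and an acceptance rule. It starts from $\mathcal C_1=\mathcal C^0$. In phase $j$ it implements a decision $I_j$ that attains

$$\hat z_j:=\max_{|I|\le k}\ \min_{P\text{ a }1\text{–}n\text{ path in }G(I)}\ \max_{\hat c\in\mathcal C_j}\ \hat c(P),$$

with ties broken by a fixed rule. It then proceeds as follows.

(a) If $z(I_j)\ge\hat z_j-\varepsilon$, the policy *stops* and keeps $I_j$ until period $T$.

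(b) Otherwise it keeps $I_j$ until the acceptance rule names a $1$–$n$ path $P_j$ of $G(I_j)$. Phase $j+1$ starts in the next period, with

$$\mathcal C_{j+1}:=\{\hat c\in\mathcal C_j:\ 0\le\hat c(P_j)-z(I_j)\le\kappa\}.$$

If $\mathcal C_{j+1}$ is empty or $j=K$, the policy instead gives up and keeps $I_j$.

An accepted path is *valid* if $c(P_j)\le z(I_j)+\kappa$. The evader need not have used it.

**Lemma 1.** *Suppose all accepted paths are valid. Then $c\in\mathcal C_j$ for every $j$, and a decision at which the policy stops satisfies $z(I_j)\ge z^*-\varepsilon$. Moreover:*

*(i) If $\varepsilon=\kappa=0$, at most $m-n+2$ paths are accepted.*

*(ii) Let $0<\varepsilon\le U$. Let $K$ be the least positive integer with $2^K>(1+8KnU^2/\varepsilon^2)^m$, so that $K=O(m\log(2mU/\varepsilon))$, and let $\kappa=\varepsilon/\sqrt{8K}$. Then fewer than $K$ paths are accepted.*

Part (i) is the dimension argument of Borrero et al. (2019). Part (ii) is its standard approximate form, as in the bound on the eluder dimension of linear functions by Russo and Van Roy (2013). The remaining task is to find valid paths quickly.

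## 3. An Explicit Policy under Response-Imperfect Feedback

Let $\pi^0$ be the GRP policy with $\varepsilon=\kappa=0$ and $K=\infty$ that accepts a $1$–$n$ path as soon as all its arcs have been sighted during the current phase.

**Theorem 1.** *For every $c\in\mathcal C^0$, every $T$ and every greedy evader, $\pi^0$ satisfies*

$$\mathbb E\,\tau\le1+\frac{(m-n+2)(n-1)}{p_r}.$$

*If the evader is consistent, then $\mathbb E\,\tau\le1+(m-n+2)(1+H_n/p_r)$.*

Ties can make a phase of $\pi^0$ long.

**Example 1.** Let $p_r=1/2$, and let $G(I)$ consist of $W$ disjoint routes of equal cost, each with $L=\lceil2\log_2W\rceil$ arcs. Suppose the evader uses the routes in rotation. The probability that some route is completely sighted in the first $W$ periods is at most $W2^{-L}\le1/W$. One phase therefore lasts $\Omega(n/\log n)$ periods in expectation. ■

## 4. Near-Linear Convergence under Arbitrary Tie-Breaking

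### 4.1. Convergence

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $G$, $k$, $\mathcal C^0$, $p_r$, $T$ and $\varepsilon\in(0,U]$, there is a randomized policy that uses only response-imperfect feedback and satisfies*

$$\mathbb E\,\tau_\varepsilon\le C\,\frac m{p_r}\,\log n\,\log^2\frac{2mTU}{\varepsilon}$$

*for every $c\in\mathcal C^0$ and every greedy evader.*

For integer costs we have $\tau=\tau_{1/2}$. For any costs the regret is at most $nU\tau_\varepsilon+\varepsilon T$. The choices $\varepsilon=1/2$ and $\varepsilon=U/T$ therefore give the following.

**Corollary 1.** *Against a greedy evader, randomized policies using only response-imperfect feedback achieve:*

*(i) $\mathbb E\,\tau=O\big((m/p_r)\log n\,\log^2(2mTU)\big)$ for integer costs, where $U\ge1$;*

*(ii) expected regret $O\big(nU(m/p_r)\log n\,\log^2(2mT)\big)$ for real costs.*

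### 4.2. Movement of the Posterior Mean

We first prove Theorem 2 for an interdictor who has a prior on the costs and the tie-breaking rule. A minimax argument then removes the prior. This route follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019), who build on Russo and Van Roy (2016).

The Bayesian interdictor accepts a path once its posterior mean cost is close to the observed cost. Until then, sightings must move the posterior mean. We bound the total movement over all phases together, so no bound on a single phase is needed.

Movement is measured in a norm that adapts to the posterior. Fix $\beta>0$. For a finitely supported law $\nu$ of $c$, an affine function $\psi$ on $\mathbb R^m$, and $x\in\mathbb R^m$, put

$$[\psi]_\nu:=\mathbb E_\nu|\psi(c)|+\beta|\nabla\psi|,\qquad \|x\|_\nu:=\max\{\nabla\psi\cdot x:\ [\psi]_\nu\le1\}.$$

Both are norms. Let $h(s):=\min\{s,s^2\}$ for $s\ge0$.

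**Lemma 2.** *Let $c\in[0,U]^m$ be a random vector on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$. Let $\nu_i$ be the law of $c$ given $\mathcal F_i$, and let $\Delta_i=\mathbb E[c\mid\mathcal F_i]-\mathbb E[c\mid\mathcal F_{i-1}]$. Then*

$$\mathbb E\sum_{i=1}^Lh\big(\|\Delta_i\|_{\nu_{i-1}}\big)\le130\,m\log(1+U^2/\beta^2).$$

Lemma 2 is related to the elliptical potential lemma for general priors of Hamidi and Bayati (2021), which concerns posterior covariances under noisy linear measurements. Here the observations are arbitrary, and the norm uses first absolute moments. Ruling out an unlikely cost vector can then count as a large move.

Now fix a decision $I$. Call a finitely supported law $\nu$ of a pair $(c,P)$ *admissible* if, almost surely, $c\in[0,U]^m$, the path $P$ is a shortest $1$–$n$ path of $G(I)$ under $c$, and $c(P)$ equals a constant $z$. With $\bar c=\mathbb E_\nu c$, define

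$$\operatorname{gap}(\nu):=z_{\bar c}(I)-z\ge0.$$

This is the smallest expected excess cost of any fixed path.

**Lemma 3.** *Let $0<\delta\le U$, and put*

$$\beta=\frac{\delta}{4n^2},\qquad J=\log\frac{2nU}{\delta},\qquad\gamma=\frac1{10^5H_nJ}.$$

*Let $\nu$ be admissible with $\operatorname{gap}(\nu)\ge\delta$, and let $f_a=\nu(a\in P)$. Then*

$$\sum_{a:\,f_a>0}f_a\,h\Big(\big\|\mathbb E_\nu[c\mid a\in P]-\bar c\big\|_\nu\Big)\ge\gamma.$$

Lemma 3 is the central step, and it is the one that uses the optimality of the evader's path.

### 4.3. Necessity of the Order $m/p_r$

**Proposition 1.** *For every $k$ there is a network with $m=4k$ arcs and $\mathcal C^0=[0,1]^m$ with the following property. Let $p_v\in[0,1]$ and $m/p_r\le\min\{T,2^{m/8}\}$. For every randomized policy there are $c\in\{0,1\}^m$ and a consistent evader such that $\mathbb E\,\tau\ge m/(256\,p_r)$.*

In this range, Corollary 1(i) is optimal in the worst case up to logarithmic factors, and the second bound of Theorem 1 is optimal up to a factor $O(\log n)$. Both statements remain true among policies that see the cost of every sighted arc.

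## 5. The Case of a General Evader

A *general* evader may take any $1$–$n$ path in $G(I^t)$. For this setting, Yang et al. (2021) use the generalized time-stability

$$\tilde\tau:=1+|\{t:\ z^t<z^*\}|,$$

and note that their bounds carry over. Our bounds do not. A general evader can hide a small saving in the unsighted part of his path.

**Proposition 2.** *Fix $p_r<1$ and let $p_v=0$. For every $k\ge4$ there is a network with $O(k^4)$ arcs and $U=O(k2^k)$ with the following property. For every randomized policy there are integer costs and a general evader such that*

$$\mathbb E\,\tilde\tau\ge\tfrac12\min\{T,\lfloor2^k/10\rfloor\}.$$

*The implied constants depend only on $p_r$.*

For $T=2^k$, the bound of Corollary 1(i) is polynomial in $k$ on these networks. The two types of evader are thus exponentially separated.

## 6. Conclusions

Against a greedy evader, total costs and occasional sightings suffice for polynomial expected time-stability. For integer costs, or for $\varepsilon$-optimality, $m/p_r$ periods suffice up to logarithmic factors. Against a general evader, this feedback can require exponentially many periods.

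Two questions remain open. The first is whether the dependence on $T$ and $U/\varepsilon$ can be removed from Theorem 2. For exact optimality with arbitrary real costs and arbitrary ties, our best uniform bound is $O(mn/p_r)$. The second is whether the policy of Theorem 2 has an explicit counterpart that solves one mixed-integer program per period.

## References

Borrero JS, Prokopyev OA, Sauré D (2016) Sequential shortest path interdiction with incomplete information. *Decision Analysis* 13(1):68–98.

Borrero JS, Prokopyev OA, Sauré D (2019) Sequential interdiction with incomplete information and learning. *Operations Research* 67(1):72–89.

Bubeck S, Dekel O, Koren T, Peres Y (2015) Bandit convex optimization: $\sqrt T$ regret in one dimension. *Conference on Learning Theory*.

Burkholder DL (1966) Martingale transforms. *Annals of Mathematical Statistics* 37(6):1494–1504.

Calinescu G, Karloff H, Rabani Y (2005) Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34(2):358–372.

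Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69(3):485–497.

Hamidi N, Bayati M (2021) The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987.

Israeli E, Wood RK (2002) Shortest-path network interdiction. *Networks* 40(2):97–111.

Ketkov SS, Prokopyev OA (2020) On greedy and strategic evaders in sequential interdiction settings with incomplete information. *Omega* 92. arXiv:1810.05858.

Kuhn HW (1953) Extensive games and the problem of information. *Contributions to the Theory of Games II*, 193–216.

Lattimore T, Szepesvári C (2019) An information-theoretic approach to minimax regret in partial monitoring. *Conference on Learning Theory*. arXiv:1902.00470.

Lee JR, Naor A (2005) Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* 160(1):59–95.

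Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17(68):1–30.

Yang J, Borrero JS, Prokopyev OA, Sauré D (2021) Sequential shortest path interdiction with incomplete information and limited feedback. *Decision Analysis* 18(3). doi:10.1287/deca.2021.0426.

## Appendix A: Proofs of the Results

For a fixed decision $I$, let $d_v(c)$ be the distance from $1$ to $v$ in $G(I)$. An arc $a=(u,v)$ of $G(I)$ with a reachable tail has reduced cost

$$r_a(c):=d_u(c)+c_a-d_v(c)\ge0.$$

A $1$–$n$ path is shortest exactly when all its arcs have reduced cost zero.

### Proof of Lemma 1

Validity keeps $c$ in every $\mathcal C_j$. Hence $\hat z_j\ge z^*$, which proves the claim about stopping.

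If $P_j$ is accepted, then $\hat z_j>z(I_j)+\varepsilon$. So some $\hat c\in\mathcal C_j$ has $\hat c(P_j)>z(I_j)+\varepsilon$. Let $x_j=\hat c-c$, and let $y_i$ be the incidence vector of $P_i$. Then

$$x_j\cdot y_j>\varepsilon-\kappa,\qquad|x_j\cdot y_i|\le\kappa\quad(i<j),\qquad|x_j|^2\le mU^2.\tag{2}$$

(i) When $\varepsilon=\kappa=0$, (2) shows that the $y_j$ are linearly independent. They satisfy the flow conservation equations at the $n-2$ internal nodes, and these equations are independent because $G$ is connected. So there are at most $m-n+2$ of them.

(ii) Put $\mu=\varepsilon^2/(8mU^2)$ and $V_j=\mu\,\mathrm{Id}+\sum_{i<j}y_iy_i^\top$. For $j\le K$, (2) gives $x_j^\top V_jx_j\le\varepsilon^2/4$ and $x_j\cdot y_j>\varepsilon/2$. By Cauchy–Schwarz, $y_j^\top V_j^{-1}y_j>1$, so $\det V_{j+1}>2\det V_j$. If $K$ paths were accepted, we would have

$$2^K\mu^m\le\det V_{K+1}\le\Big(\frac{\operatorname{tr}V_{K+1}}m\Big)^m\le\Big(\mu+\frac{Kn}m\Big)^m.$$

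This contradicts the definition of $K$. ■

### Proof of Theorem 1

Every arc sighted in phase $j$ has reduced cost zero in $G(I_j)$. Accepted paths are therefore valid. By Lemma 1, case (b) can occur in at most $m-n+2$ phases, and $\tau$ is at most one plus their total length.

Consider such a phase, conditionally on its past. Until a path is accepted, the set of nodes reachable from $1$ along sighted arcs does not contain $n$. The evader's path has an arc leaving this set, so the set grows with conditional probability at least $p_r$ in each period. It can grow at most $n-1$ times. The expected length of the phase is thus at most $(n-1)/p_r$.

A consistent evader repeats one path, and the phase ends by the time all its arcs are sighted. The waiting time for each arc is stochastically at most one plus an exponential variable of rate $p_r$. These waiting times are independent, so their maximum has mean at most $1+H_n/p_r$. ■

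### Proof of Lemma 2

Put $s_i=\|\Delta_i\|_{\nu_{i-1}}$ and

$$B_i=\mathbb E\Big[\frac{\Delta_i\Delta_i^\top}{\max\{1,s_i\}}\ \Big|\ \mathcal F_{i-1}\Big],\qquad W_i=\beta^2\,\mathrm{Id}+\sum_{j=i}^LB_j.$$

Concavity of $\log\det$ gives $\operatorname{tr}(W_i^{-1}B_i)\le\log\det W_i-\log\det W_{i+1}$. Martingale increments are orthogonal, so $\mathbb E\sum_i\operatorname{tr}B_i\le\mathbb E\sum_i|\Delta_i|^2\le mU^2$. The arithmetic–geometric mean inequality and Jensen's inequality now give

$$\mathbb E\sum_i\operatorname{tr}(W_i^{-1}B_i)\le\mathbb E\log\det(W_1/\beta^2)\le m\log(1+U^2/\beta^2).\tag{3}$$

We claim that, on each atom of $\mathcal F_{i-1}$ and for each fixed $x$,

$$\mathbb E[x^\top W_i^{-1}x\mid\mathcal F_{i-1}]\ge\|x\|_{\nu_{i-1}}^2/130.\tag{4}$$

On an atom, $B_i$ is a fixed nonnegative combination of the matrices $xx^\top$, where $x$ ranges over the possible values of $\Delta_i$. So (4) implies

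$$\mathbb E[\operatorname{tr}(W_i^{-1}B_i)\mid\mathcal F_{i-1}]\ge\mathbb E[h(s_i)\mid\mathcal F_{i-1}]/130,$$

and the lemma follows from (3).

The proof of (4) is a variant of the weak-type square function estimate of Burkholder (1966). Work conditionally on the atom. Choose $\psi$ with $[\psi]_{\nu_{i-1}}=1$ whose gradient $y$ satisfies $y\cdot x=\|x\|_{\nu_{i-1}}$. For $j\ge i-1$, let

$$M_j=\mathbb E[\psi(c)\mid\mathcal F_j],\qquad Y_j=[\psi]_{\nu_j}.$$

Both are martingales, $|M_j|\le Y_j$, and $Y_{i-1}=1$. Let $\zeta$ be the first $j$ with $Y_j>4$, or $L$ if there is none. By the maximal inequality, $\Pr(\zeta<L)\le1/4$.

Let $g_j=M_j-M_{j-1}=y\cdot\Delta_j$. On the $\mathcal F_{j-1}$-measurable event $\{j\le\zeta\}$ we have $Y_{j-1}\le4$. Hence $|g_j|\le4s_j$ and

$$y^\top B_jy\le\mathbb E\big[\min\{g_j^2,4|g_j|\}\mid\mathcal F_{j-1}\big].$$

Define $\Phi(s)=s^2$ for $|s|\le8$ and $\Phi(s)=16|s|-64$ otherwise. Then $0\le\Phi(s)\le16|s|$. Since $\Phi$ is convex and $\Phi''=2$ on $(-8,8)$, for $|s|\le4$ and all $g$ we have

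$$\Phi(s+g)-\Phi(s)-\Phi'(s)g\ge\min\{g^2,4|g|\}.$$

Apply this with $s=M_{j-1}$ and $g=g_j$, and sum up to $\zeta$. The linear terms have mean zero, so

$$\mathbb E\sum_{j=i}^{\zeta}y^\top B_jy\le\mathbb E\,\Phi(M_\zeta)\le16\,\mathbb E\,Y_\zeta=16.$$

The sum therefore exceeds $64$ with probability at most $1/4$. As $\beta|y|\le1$, we get $y^\top W_iy\le65$ with probability at least $1/2$. On that event, $x^\top W_i^{-1}x\ge(y\cdot x)^2/65$ by Cauchy–Schwarz. This proves (4). ■

### A lifting lemma

The next lemma uses the random partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), averaged in the manner of Lee and Naor (2005). We include the proof for completeness.

**Lemma 4.** *Let $\mathcal L$ be a subspace of a finite-dimensional normed space, and let $\phi_1,\dots,\phi_n$ be vectors of norm at most $3$. Put $D(u,v)=\operatorname{dist}(\phi_u-\phi_v,\mathcal L)$. There are $\chi_1,\dots,\chi_n\in\mathcal L$ such that, for all $u$ and $v$,*

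$$\|(\phi_u-\chi_u)-(\phi_v-\chi_v)\|\le\min\{72,\ 18H_nD(u,v)\}.$$

*Proof.* The function $D$ is a pseudometric bounded by $6$. For each pair, choose $b(u,v)\in\phi_u-\phi_v+\mathcal L$ of norm $D(u,v)$.

Draw a uniformly random order of the indices and, independently, $\theta$ uniform on $[6,12)$. For $i\ge0$, let $\lambda_i=2^{-i}\theta$, and let $x_i(v)$ be the first index within distance $\lambda_i$ of $v$. The index $x_0=x_0(v)$ does not depend on $v$. For large $i$, $x_i(v)$ is constant and at distance zero from $v$. Hence

$$\tilde\phi_v:=\sum_{i\ge0}b\big(x_{i+1}(v),x_i(v)\big)\in\phi_v-\phi_{x_0}+\mathcal L.$$

The $i$th term has norm at most $\frac32\lambda_i$, so $\|\tilde\phi_v\|\le36$. The $i$th terms for $u$ and $v$ agree unless $x_i$ or $x_{i+1}$ separates $u$ from $v$. Therefore

$$\|\tilde\phi_u-\tilde\phi_v\|\le9\sum_i\lambda_i\mathbf 1\{x_i(u)\ne x_i(v)\}.$$

Rank the indices by their distance to $\{u,v\}$. Suppose $x_i(u)\ne x_i(v)$, and let $x$ be the earlier of the two in the random order. If $x$ has rank $j$, two things must happen. First, $x$ precedes all indices of lower rank, which has probability $1/j$. Second, $\lambda_i$ lies between $D(x,u)$ and $D(x,v)$, an interval of length at most $D(u,v)$. The first condition depends only on the order, and the second only on $\theta$.

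The ranges of the $\lambda_i$ are disjoint, and $\lambda_i$ times its density is at most $2$. Summing over $i$ and $j$ gives

$$\mathbb E\|\tilde\phi_u-\tilde\phi_v\|\le18H_nD(u,v).$$

Take $\chi_v=\phi_v-\mathbb E[\phi_{x_0}+\tilde\phi_v]$. Then $\chi_v\in\mathcal L$, and the vector in the statement equals $\mathbb E[\tilde\phi_u-\tilde\phi_v]$. ■

### Proof of Lemma 3

All expectations are under $\nu$. Sums run over the arcs $a=(u,v)$ with $f_a>0$, and we consider only the ends of these arcs. The vector $f$ is a unit $1$–$n$ flow with $\sum_af_a\le n$. Thus, for any numbers $\xi_v$,

$$\sum_af_a(\xi_v-\xi_u)=\xi_n-\xi_1.\tag{5}$$

*Step 1: test functions.* Let $R_v$ and $Q_v$ be shortest $1$–$v$ and $v$–$n$ paths in $G(I)$ under $\bar c$. Define the affine functions

$$X_v(c)=c(R_v)+c(Q_v)-z,\qquad X_a(c)=c(R_u)+c_a+c(Q_v)-z.$$

Each is the cost of a $1$–$n$ walk minus $z$, so each is nonnegative almost surely. Let $\sigma_v$ and $\sigma_a$ be their means, and let $\sigma=\operatorname{gap}(\nu)$. By the choice of the paths, $\sigma_1=\sigma_n=\sigma$ and

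$$\delta\le\sigma\le\min\{\sigma_u,\sigma_v\},\qquad\max\{\sigma_u,\sigma_v\}\le\sigma_a\le2nU.$$

Let $w(s)=s^{-1}(s/\sigma)^{1/J}$. Since $J>1$, the function $w$ is decreasing, and $1\le s\,w(s)\le e$ on $[\sigma,2nU]$. Write $w_v=w(\sigma_v)$ and $w_a=w(\sigma_a)$, and put

$$\alpha_v=c(R_v)-d_v(c),\qquad\phi_v=w_v\alpha_v,\qquad\psi_a=w_vX_v-w_aX_a.$$

Each $\psi_a$ is affine in $c$, while $\phi_v$ need not be. Almost surely $0\le\alpha_v\le X_v$, because $d_v(c)+c(Q_v)\ge z$. Also $\phi_1=0$ and $\mathbb E\phi_n=\sigma w(\sigma)=1$.

The definitions give $X_a=\alpha_u+r_a+(X_v-\alpha_v)$. Substituting this yields the identity

$$\psi_a-\phi_v+\phi_u=g_a-w_ar_a,\tag{6}$$

where

$$g_a:=(w_v-w_a)(X_v-\alpha_v)+(w_u-w_a)\alpha_u\ge0.$$

*Step 2: sightings shift the test functions.* Put

$$\Lambda=\sum_af_a\log\frac{\sigma_a}{\sigma_v}=\sum_af_a\log\frac{\sigma_a}{\sigma_u}\ge0,\qquad S=1-\sum_af_a\,\mathbb E\psi_a.$$

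The two expressions for $\Lambda$ agree by (5). We have

$$-\mathbb E\psi_a=(\sigma_a/\sigma)^{1/J}-(\sigma_v/\sigma)^{1/J}\ge J^{-1}\log(\sigma_a/\sigma_v),$$

so $S\ge1+\Lambda/J$.

Reduced costs vanish on $P$. Summing (6) along $P$ therefore gives $\sum_{a\in P}\psi_a(c)\ge\phi_n(c)$. With $\Delta_a=\mathbb E[c\mid a\in P]-\bar c$, it follows that

$$\sum_af_a\,\nabla\psi_a\cdot\Delta_a=\mathbb E\sum_{a\in P}\psi_a(c)-\sum_af_a\,\mathbb E\psi_a\ge S.\tag{7}$$

*Step 3: the right side of (6) is small.* Since $w_a/w_v\ge\sigma_v/\sigma_a$,

$$(w_v-w_a)\sigma_v\le e(1-\sigma_v/\sigma_a)\le e\log(\sigma_a/\sigma_v).$$

The same holds with $u$ in place of $v$. Hence $\sum_af_a\mathbb Eg_a\le2e\Lambda$.

Next, multiply (6) by $f_a$, take expectations and sum. By (5),

$$\sum_af_aw_a\,\mathbb Er_a=S+\sum_af_a\,\mathbb Eg_a.$$

Consequently,

$$\sum_af_a\,\mathbb E|\psi_a-\phi_v+\phi_u|\le S+4e\Lambda\le12JS.\tag{8}$$

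*Step 4: replacing $\phi_v$ by affine functions.* Consider the space of pairs $(F,y)$, where $F$ is a function on the support of $c$ and $y\in\mathbb R^m$. Give it the norm $\mathbb E|F|+\beta|y|$. Identify an affine function $\psi$ with $(\psi,\nabla\psi)$. The affine functions then form a subspace $\mathcal L$, on which the norm is $[\cdot]_\nu$. Identify $\phi_v$ with $(\phi_v,0)$, which has norm at most $e$.

Let $\ell_a$ be the norm of $\psi_a-\phi_v+\phi_u$ in this space. The weights are at most $1/\delta$, and the walks in Step 1 have at most $2n$ arcs. So $\beta|\nabla\psi_a|\le4n\beta/\delta=1/n$. Together with (8), this gives

$$\ell_a\le4e+1\le12,\qquad\sum_af_a\ell_a\le13JS.$$

Also $\operatorname{dist}(\phi_v-\phi_u,\mathcal L)\le\ell_a$. Lemma 4 therefore supplies affine functions $\chi_v$ such that $\tilde\psi_a:=\psi_a-\chi_v+\chi_u$ satisfies

$$\rho_a:=[\tilde\psi_a]_\nu\le\ell_a+\min\{72,18H_n\ell_a\}\le\min\{84,19H_n\ell_a\}.$$

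In particular,

$$\sum_af_a\rho_a^2\le84\cdot19\cdot13\,H_nJS\le21000\,H_nJS.$$

Inequality (7) remains true for $\tilde\psi_a$. Indeed, the replacement subtracts $\mathbb E[\chi_n-\chi_1]$ from each of the two terms in its middle expression.

*Step 5: conclusion.* Let $\eta_a=\|\Delta_a\|_\nu$ and $Y=\sum_af_ah(\eta_a)$. By (7), $S\le\sum_af_a\rho_a\eta_a$. Use $\rho_a\le84$ on the arcs with $\eta_a>1$, and Cauchy–Schwarz on the others. This gives

$$S\le84\,Y+\sqrt{21000\,H_nJS\,Y}.$$

One of the two terms is at least $S/2$. Hence $Y\ge S/(84000\,H_nJ)\ge\gamma$. ■

### A sampling lemma

A *$q$-sample* of a path contains each of its arcs independently with probability $q$.

**Lemma 5.** *Take $\delta$, $\beta$ and $\gamma$ as in Lemma 3. Let $\nu$ be admissible with $\operatorname{gap}(\nu)\ge2\delta$. Given $(c,P)$, let $O$ be a $q$-sample of $P$, where $0<q\le\gamma/(32n^2)$. Then*

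$$\mathbb E\,h\big(\|\mathbb E[c\mid O]-\bar c\|_\nu\big)\ge q\gamma/16.$$

*Proof.* Let $\nu'$ have density proportional to $(1-q)^{|P|}$ with respect to $\nu$, and use primes for its quantities. This density differs from $1$ by at most $2nq\le1/2$. It follows that $\nu'$ is admissible and

$$\operatorname{gap}(\nu')\ge\delta,\qquad\|\cdot\|_{\nu'}\le2\|\cdot\|_\nu,\qquad\|\bar c'-\bar c\|_\nu\le2nq.$$

The first inequality uses the fact that every path has nonnegative excess cost.

Given $(c,P)$, the event $O=\{a\}$ has probability $q(1-q)^{|P|-1}\mathbf 1\{a\in P\}$. Its total probability is therefore at least $qf'_a/2$, and the mean of $c$ given this event is $\bar c'+\Delta'_a$.

The function $h$ is increasing and $2$-Lipschitz, and $h(s/2)\ge h(s)/4$. By Lemma 3 applied to $\nu'$, the expectation in the statement is at least

$$\frac q2\sum_af'_a\Big(\tfrac14h(\|\Delta'_a\|_{\nu'})-4nq\Big)\ge\frac q2\Big(\frac\gamma4-4n^2q\Big)\ge\frac{q\gamma}{16}.\qquad■$$

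### Proof of Theorem 2

Take $K$ and $\kappa$ from Lemma 1(ii), and let $\delta=\kappa/(2KT)$. Take $\beta$, $J$ and $\gamma$ from Lemma 3. Choose an integer $M$ so large that $q:=p_r/M\le\gamma/(32n^2)$.

An *environment* is a cost vector in $\mathcal C^0$ together with a deterministic tie-breaking rule. In Steps 1–3, the environment is drawn from a known prior with finite support.

*Step 1: splitting a period.* The interdictor retains each sighted arc independently with probability $(1-(1-q)^M)/p_r\le1$. She assigns each retained arc an independent random subset of $\{1,\dots,M\}$. This subset contains each index independently with probability $q$, conditioned on being nonempty. Let $O^t_l$ be the set of arcs that receive index $l$ in period $t$.

Given the environment, the past and $P^t$, the sets $O^t_1,\dots,O^t_M$ are independent $q$-samples of $P^t$. Let $(\mathcal F_i)$ be the filtration that reveals, one item at a time,

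$$z^1,O^1_1,\dots,O^1_M,\ z^2,O^2_1,\dots,O^2_M,\ \dots$$

The interdictor uses only this information.

*Step 2: the acceptance rule.* She follows a GRP policy with parameters $\varepsilon$, $\kappa$ and $K$. While waiting for a path in case (b), she computes the conditional law $\nu$ of $(c,P^t)$ just before each $O^t_l$ is revealed. This law is admissible, because $I^t$ and $z^t$ are already known. If $\operatorname{gap}(\nu)<2\delta$, she accepts a path of $G(I^t)$ that is shortest under the posterior mean.

The excess cost of the accepted path is nonnegative and has conditional mean below $2\delta$. By Markov's inequality, the path is invalid with conditional probability at most $2\delta/\kappa=1/(KT)$. At most $K$ paths are accepted, so all are valid with probability at least $1-1/T$.

*Step 3: counting periods.* Let $Z$ be the number of periods spent in case (b) in which no path is accepted. Each such period contains $M$ steps that start with gap at least $2\delta$. Whether a step starts in this way is known before the step. Lemmas 5 and 2 therefore give

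$$\mathbb EZ\cdot M\cdot\frac{q\gamma}{16}\le130\,m\log(1+U^2/\beta^2).$$

If all accepted paths are valid, Lemma 1 shows that the policy does not give up and that $\tau_\varepsilon\le Z+K$. In any case $\tau_\varepsilon\le T+1$. Since $Mq=p_r$,

$$\mathbb E\,\tau_\varepsilon\le\bar\tau:=\frac{2080\,m\log(1+U^2/\beta^2)}{p_r\gamma}+K+2.$$

Both $J$ and $\log(1+U^2/\beta^2)$ are $O(\log(2mTU/\varepsilon))$. So $\bar\tau$ has the order stated in the theorem, and it does not depend on the prior.

*Step 4: removing the prior.* Fix a finite set $\mathcal E$ of environments. Only finitely many histories can then occur. The interaction is a finite zero-sum game with payoff $\mathbb E\,\tau_\varepsilon$, in which the opponent picks an element of $\mathcal E$.

By Step 3 and the minimax theorem, some mixture of deterministic policies has payoff at most $\bar\tau$ in every environment of $\mathcal E$. The interdictor has perfect recall, so by Kuhn (1953) this mixture is equivalent to a behavioral policy. Such a policy assigns a distribution over decisions to each history of decisions and observations.

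The set of all behavioral policies is a product of finite-dimensional simplices, so it is compact. In a fixed environment, $\mathbb E\,\tau_\varepsilon$ is a polynomial in finitely many coordinates of the policy. The condition $\mathbb E\,\tau_\varepsilon\le\bar\tau$ therefore defines a closed set. We have shown that any finitely many of these sets intersect. By compactness, one policy belongs to all of them.

Finally, for fixed $c$, a randomized tie-breaking rule is a mixture of deterministic ones, so the bound holds for it too. Any dependence of the rule on the ignored cost disclosures is a special case of such randomization. ■

### Proof of Proposition 1

The network consists of $2k$ internally disjoint two-arc routes, arranged in $k$ pairs. In each pair, an independent fair bit selects one route to be *free*, with both arc costs zero. The other route has total cost $1$. Then $z^*=1$, and a decision is optimal exactly when it blocks all free routes. A given decision is optimal for at most one value of the $k$ bits.

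The evader takes the first open free route, or the first open route if no free route is open. He is consistent.

Consider a modified run in which the reported cost is always zero, and nothing is sighted when all free routes are blocked. Its decisions agree with those of the real run up to and including the first optimal one.

In the modified run, draw in advance which of the two positions on the route are sighted in each period. Expose bits only in periods with a sighting, which have probability at most $2p_r$. In such a period, scan the pairs in order and skip those with both routes blocked. Expose the bit of every other pair scanned, and stop at the first open free route.

Each newly exposed bit ends the scan with probability at least $1/2$. So at most $4p_rt$ bits are exposed in $t$ periods, in expectation. Disclosed costs are all zero, and the unexposed bits remain uniform given everything exposed and observed.

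While at most $k/2$ bits are exposed, a decision is optimal with conditional probability at most $2^{-k/2}$. By Markov's inequality, an optimal decision occurs in the first $t$ periods with probability at most

$$\frac{8p_rt}{k}+t\,2^{-k/2}.$$

Take $t=\lfloor k/(32p_r)\rfloor$. The hypothesis gives $t\le T$ and makes this probability at most $1/2$. Averaged over the bits, $\mathbb E\,\tau\ge(t+1)/2\ge m/(256p_r)$. The same bound therefore holds for some value of the bits. ■

### Proof of Proposition 2

We use parallel arcs. They can be removed by subdividing every arc, which only replaces $p_r$ by $1-(1-p_r)^2<1$. Choose an integer $r=O(k)$ with $kp_r^{\,r}\le2^{-k}$.

*Step 1: two sums that look alike.* Take $kr$ independent fair bits, with $r$ bits of each weight $2^0,\dots,2^{k-1}$. Let $Z$ be their weighted sum. Sight each bit independently with probability $p_r$. Let the *view* $V$ list the sighted positions and their values.

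With probability at least $1-2^{-k}$, every weight has an unsighted bit. Given such a view, $Z$ is a uniform variable on $\{0,\dots,2^k-1\}$ plus an independent variable. Hence the total variation distance between $(V,Z)$ and $(V,Z+1)$ is at most $2^{1-k}$.

Write $\mu_s(\cdot)=\Pr(V\in\cdot\,,Z=s)$. Then

$$\sum_s\|\mu_s-\mu_{s-1}\|_1\le2^{2-k},\qquad\sum_s\|\mu_s\|_1=1.$$

So some integer $\theta$ has $\mu_\theta\ne0$ and $\|\mu_\theta-\mu_{\theta-1}\|_1\le2^{2-k}\|\mu_\theta\|_1$. It follows that $\mu_{\theta-1}\ne0$, and that the laws of $V$ given $Z=\theta$ and given $Z=\theta-1$ are within total variation distance $2^{2-k}$.

*Step 2: the network.* A *link* is a bundle of $k+1$ parallel arcs of equal cost, so it cannot be blocked. Place $2k$ stages in series. A stage can be crossed in two ways:

- by a bypass link of cost $\theta$;
- by a single *gate* arc followed by $kr$ switches in series, where a switch is a pair of parallel links labeled $0$ and $1$.

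Choose $k$ stages uniformly at random and call them *active*. In an active stage, the gate and the $0$-links cost zero, and the $1$-links have the weights of Step 1 as costs. In any other stage, the gate costs $\theta$ and all switch links cost zero.

There are $O(k^2r)=O(k^4)$ arcs, and all costs are at most $r2^k$. The bypasses always give a path of cost $2k\theta$, and blocking the active gates leaves nothing cheaper. Thus $z^*=2k\theta$.

*Step 3: the evader.* He takes the bypass exactly at the stages whose gates are blocked, and he uses the first open arc of each link. At every other stage he sets the switches afresh, uniformly subject to $Z=\theta$. The exception is the first active stage with an open gate, where he uses $Z=\theta-1$. He therefore pays $z^*-1$ unless the decision is exactly the set of active gates.

Compare this with a run in which he always uses $Z=\theta$ and the reported cost is always $z^*-1$. That run is independent of the active set. Each of its decisions equals the set of active gates with probability at most $\binom{2k}{k}^{-1}\le2^{-k}$. Until this happens, the two runs can be coupled so that their feedback first differs in any given period with probability at most $2^{2-k}$.

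Hence the real run blocks all active gates within $t$ periods with probability at most $5t\,2^{-k}$. Take $t=\min\{T,\lfloor2^k/10\rfloor\}$. With probability at least $1/2$, the evader pays less than $z^*$ in each of the first $t$ periods. Some choice of the active set therefore gives $\mathbb E\,\tilde\tau\ge t/2$. ■
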